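# Geographic Caching with Arbitrary Independent Codes: Derandomization and the Dense-Network Limit for Small Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study geographic caching when each base station fills its $L$ memory blocks with an *arbitrary random function of the library*, drawn independently of the other stations and of the geometry. The function may be nonlinear and may mix different contents.

We show that any such policy with miss probability $\varepsilon$ can be replaced by a time-sharing of *deterministic* coded allocations with mean storage at most $L$ and miss probability at most $5L\varepsilon\ln(e/\varepsilon)$. The same replacement works for all coverage and popularity distributions.

We then consider the Boolean model with mean coverage $\lambda\to\infty$, at least $\lambda L$ contents, and Zipf exponent $0<\gamma<1$. For $L=\lambda^{o(1)}$, the best policy loses the fraction $(1-\gamma+o(1))\sqrt{\ln\lambda/\lambda}$ of the hit probability of a single cache of size $\lambda L$. The deterministic block coding of Elias and Błaszczyszyn attains this value. For unrestricted $L$, we determine the loss within an asymptotic factor $\sqrt2$.

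**Keywords:** Cellular caching, network coding, hit probability, Boolean model, converse bounds, derandomization.

## I. Introduction

A user covered by several base stations (BSs) can benefit from all their caches, provided that the caches do not repeat one another. There are two standard ways to obtain this diversity without knowing where the stations are. In *independent caching* [2], each BS stores a random selection of contents. In *linear content coding* [1], [4], all BSs follow one deterministic allocation and store different linear combinations.

Elias and Błaszczyszyn [1] found the best policy of the second kind when memory blocks are coded separately. They pointed out that it is hard to compare with independent caching, because the two are optimal in different classes.

Both classes are small parts of a much larger one. A station could choose its allocation at random, mix chunks of different contents, or use a nonlinear code. To know whether deterministic coding is a good design, one needs a bound on all these policies at once.

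In this work we give such bounds for every policy in which the stations draw their encoders independently of each other and of their positions.

- **Derandomization (Theorem 6).** Every policy is matched by a time-sharing of deterministic allocations with mean storage at most $L$, up to a factor $5L\ln(e/\varepsilon)$ in the miss probability $\varepsilon$. This holds for each content and each coverage number separately, hence in any coverage model, including the SINR one.
- **Dense networks (Theorem 7).** For the Boolean model with Zipf popularity and $L=\lambda^{o(1)}$, we find the optimal hit probability to second order, with the exact constant. Deterministic coding attains it. For larger caches and $\gamma<1$ we obtain the order of the loss, but its constant only within a factor $\sqrt2$.
- **Libraries that fit in the network (Proposition 9).** For $kL$ equally popular contents, fixed $L$ and $k\le\rho\lambda$ with $\rho<1$, the miss probability of block coding is optimal up to a constant factor. Counting the available memory underestimates it by a factor of order $k$.

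All three results come from one principle. If $n$ random caches recover a set of contents reliably, they must hold it with substantial redundancy.

### Related Work

Coded caches in the plane were introduced in [3]. The works [1], [2], [4] optimize the hit probability within prescribed families of policies, and [5], [6] study MDS and fountain-coded placements. Leong, Dimakis and Ho [7] study allocations of a single coded object. We know of no earlier converse that matches any of the geographic policies to second order.

The closest converse is that for priority encoding transmission, due to Albanese et al. [8]; see also [9]. It gives $\sum_j1/k_j\le L$ when content $j$ is always recovered from $k_j$ caches. Our telescoping identity (2) comes from that argument. The classical bound tolerates a failure probability $p$ at the price of a factor $1/(1-p)$ in storage. Paying for this factor by time-sharing gives a miss probability $p+\varepsilon/p$, which is at best $2\sqrt\varepsilon$. For fixed $L$, Theorem 6 makes this nearly linear in $\varepsilon$.

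Partial recovery has also been studied for erasure multiple descriptions [10], LT codes [11] and symmetric sparse linear ensembles [12].

Two tools are borrowed. The entropy bound for a data-dependent choice in Lemma 4 is the Occam argument of learning theory [13], in the form used in [14]. The penalized minimization in Lemma 5 is the one that defines the principal partition of a submodular function [15].

Section II presents the model. Section III proves the general inequalities and the derandomization theorem. Section IV treats the Boolean model, and Section V concludes.

## II. Caching with Arbitrary Coding Model

### A. Network Coverage Distribution

Let $N$ be the number of BSs covering the typical location, and let $p_n:=\mathbf P\{N=n\}$. This distribution is arbitrary in Section III. In the *Boolean model*, $N$ is Poisson, and we denote its mean by $\lambda$.

### B. Content Popularity Distribution

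We write $[n]:=\{1,\dots,n\}$. There are $J$ contents. Independently of everything else, the user requests content $j$ with probability $a_j$, where $a_1\ge\dots\ge a_J$. We put $A(m):=a_1+\dots+a_m$. The Zipf distribution with exponent $\gamma$ has $a_j$ proportional to $j^{-\gamma}$.

### C. Content Placement and Recovery

The contents $W=(W_1,\dots,W_J)$ are independent and uniform on a finite alphabet $\mathcal W$ with at least two letters. Each BS has $L\ge1$ blocks, each of the size of one content.

A *policy* is a probability distribution $\nu$ on the maps $f:\mathcal W^J\to\mathcal W^L$, called *encoders*. Station $i$ stores $Z_i=F_i(W)$. The encoders $F_1,F_2,\dots$ are independent with law $\nu$, and are independent of $W$ and of the network. The user knows the encoders of the covering stations.

Throughout, $H$ and $I$ denote entropy and mutual information with respect to $W$, **for fixed encoders**, in units where $H(W_j)=1$. They are therefore functions of the encoders, and $\mathbf E$ averages over the encoders. We write $Z_S=(Z_i)_{i\in S}$ and $W_T=(W_j)_{j\in T}$.

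Content $j$ is *recovered* from a set $S$ of stations if $H(W_j\mid Z_S)=0$. Let $s_j(n)$ be the probability that $j$ is not recovered from $[n]$. It is non-increasing in $n$, and $s_j(0)=1$. The hit probability is

$$
\mathbb P_{\rm hit}=\sum_j a_jh_j,\qquad h_j:=\sum_{n\ge0}p_n\bigl(1-s_j(n)\bigr).
$$

## III. Hit Probability Optimization Problem

Our object is

$$
\mathbb P^*:=\sup\mathbb P_{\rm hit},
$$

where the supremum is over all alphabets and all policies.

**Remark 1.** Independent caching [2] is a policy in this sense. Randomness shared by the whole network and independent of the geometry does not increase $\mathbb P^*$, since one may condition on it.

**Remark 2.** A *deterministic allocation* assigns to each content a threshold $k_j\in\{1,2,\dots,\infty\}$. Each BS stores random linear combinations of the chunks of content $j$, of total size $1/k_j$. The storage is $\sum_j1/k_j$. Content $j$ is recovered whenever $N\ge k_j$, apart from a probability that vanishes as the field grows. As in [1], [4], we evaluate allocations in this limit. Those with storage at most $L$ thus give lower bounds on $\mathbb P^*$.

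The *block policies* of [1] need no chunks. They code disjoint sets $C_1,\dots,C_L$ of contents in the $L$ blocks, which gives $k_j=|C_i|$ for $j\in C_i$.

### A. Properties of All Caching Policies

Fix a policy and define

$$
H_n:=\mathbf E H(Z_{[n]}),\qquad \Delta_n:=H_{n+1}-H_n,\qquad R_n:=H_n-n\Delta_n .
$$

Thus $\Delta_n$ is the new information brought by one more cache. We call $R_n$ the *redundancy*.

Let $\ell(s):=s\ln(e/s)$, with $\ell(0)=0$. On $[0,1]$ this function is increasing and concave. It dominates both $s$ and the binary entropy of $s$ in nats.

Given $n\ge1$ and a fixed set of contents $Q\subset[J]$, let $U$ be the random set of contents of $Q$ not recovered from $[n]$. Put

$$
\sigma:=\mathbf E|U|=\sum_{j\in Q}s_j(n),\qquad \eta:=\sum_{j\in Q}\ell(s_j(n))\ge\sigma .
$$

**Lemma 3.** *The sequence $\Delta_n$ is non-increasing, and $\sum_j(1-s_j(n))\le H_n\le\min(nL,J)$. Moreover,*

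$$
\mathbf E H(Z_{[n]}\mid W_Q)\le H_n-|Q|+\sigma, \tag{1}
$$

$$
\sum_{n\ge1}\frac{R_n}{n(n+1)}=H_1\le L. \tag{2}
$$

*Proof.* We have $\Delta_n=\mathbf EH(Z_{n+1}\mid Z_{[n]})$. This is non-increasing because the encoders are exchangeable and conditioning reduces entropy.

The upper bounds on $H_n$ are immediate. The recovered contents are independent functions of $Z_{[n]}$. This gives the lower bound on $H_n$, and also $I(Z_{[n]};W_Q)\ge|Q|-|U|$, which implies (1).

Finally, $R_n/(n(n+1))=H_n/n-H_{n+1}/(n+1)$ and $H_n/n\to0$, which gives (2). ∎

The next lemma shows that each reliably recovered content contributes almost one unit of redundancy. The difficulty is that $U$ depends on the encoders. A new cache could be informative about $W_U$ even though the first $n$ were not. We bound this selection effect by the entropy of $U$.

**Lemma 4.** *For every policy, every $n\ge1$ and every $Q\subset[J]$,*

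$$
R_n\ge|Q|-5L\eta. \tag{3}
$$

*Proof.* For a deterministic set $T\subset Q$ define

$$
\xi_i^T:=I(Z_i;W_T\mid Z_{[i-1]},W_{Q\setminus T}),\qquad
\mu_i^T:=\sum_f\nu(f)\,H\bigl(f(W)\mid Z_{[i-1]},W_{Q\setminus T}\bigr).
$$

The variable $\mu_i^T$ depends only on $F_1,\dots,F_{i-1}$. It is non-increasing in $i$ for every realization of the encoders. Also,

$$
0\le\xi_i^T\le L,\qquad \sum_{i=1}^n\xi_i^T\le|T|,\qquad
\mathbf E[\xi_i^T\mid F_1,\dots,F_{i-1}]=\mu_i^T-\mu_i^\emptyset ,
$$

where the middle inequality follows from the chain rule.

Let $c:=1-1/e$. Since $e^{-x}\le1-cx$ on $[0,1]$,

$$
\mathbf E\bigl[e^{-\xi_i^T/L}\mid F_1,\dots,F_{i-1}\bigr]\le e^{-c(\mu_i^T-\mu_i^\emptyset)/L}.
$$

Successive conditioning then gives $\mathbf Ee^{X_T}\le1$, where

$$
X_T:=\frac1L\sum_{i=1}^n\Bigl(c(\mu_i^T-\mu_i^\emptyset)-\xi_i^T\Bigr).
$$

We now evaluate this family at the random index $T=U$. Let $\pi$ be the law of $U$. By Jensen's inequality,

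$$
\mathbf E[X_U+\ln\pi(U)]\le\ln\mathbf E\bigl[\pi(U)e^{X_U}\bigr]\le\ln\sum_T\pi(T)\,\mathbf Ee^{X_T}\le0 .
$$

Hence $\mathbf EX_U$ is at most the entropy of $\pi$ in nats. By subadditivity over the indicators $\mathbf 1(j\in U)$, this entropy is at most $\eta$. Therefore

$$
\mathbf E\sum_{i=1}^n\mu_i^U\le\mathbf E\sum_{i=1}^n\mu_i^\emptyset+\frac{\sigma+L\eta}{c}. \tag{4}
$$

On the left, $\mu_i^U\ge\mu_{n+1}^U$. Moreover $\mathbf E\mu_{n+1}^U=\Delta_n$, because $W_{Q\setminus U}$ is a function of $Z_{[n]}$. The expectation on the right equals $\mathbf EH(Z_{[n]}\mid W_Q)$. Thus (1) and (4) give

$$
n\Delta_n\le H_n-|Q|+\sigma+\frac{\sigma+L\eta}{c}\le H_n-|Q|+5L\eta ,
$$

where we used $\sigma\le\eta$, $L\ge1$ and $1+2/c<5$. ∎

Inequality (3) is useful when the failure probabilities are well below $1/L$. The following variant remains useful however large $L$ is. It controls the selection effect by exchangeability.

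**Lemma 5.** *For every policy, every $Q\subset[J]$, all integers $d\ge1$ and $1\le r\le n$, and every $w>0$,*

$$
\Delta_{n+d}\le\frac{w\sigma}{d}+\frac{\eta}{r}+\frac{H_n-|Q|+2\sigma+rL/w}{n-r+1}. \tag{5}
$$

*Proof.* For a finite set $S$ of stations and $T\subset Q$, put

$$
g(S,T):=H(Z_S,W_{Q\setminus T})+w|T|,\qquad G(S):=\min_{T\subset Q}g(S,T).
$$

Submodularity of entropy gives

$$
g(S,T)+g(S',T')\ge g(S\cup S',T\cap T')+g(S\cap S',T\cup T'). \tag{6}
$$

Hence $G$ is submodular, and it is clearly non-decreasing. Taking $S=S'$ in (6) shows that the minimizers are closed under intersection. Let $T(S)$ be the smallest one.

If $S\subset S'$, then (6) shows that $T(S)\cap T(S')$ is a minimizer for $S'$. Thus

$$
T(S')\subset T(S)\qquad\text{for }S\subset S'. \tag{7}
$$

Deleting from $T$ a content recovered from $S$ lowers $g(S,T)$, so $T([n])\subset U$. We also have

$$
G(S)\ge H(Z_S)+w|T(S)|,\qquad G([n])\le H(Z_{[n]})+w|U|. \tag{8}
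$$

The sequence $G_k:=\mathbf EG([k])$ is concave, by submodularity and exchangeability. With (8) and Lemma 3, this gives

$$
G_{n+1}-G_n\ge\frac{G_{n+d}-G_n}{d}\ge\frac{H_{n+d}-H_n-w\sigma}{d}\ge\Delta_{n+d}-\frac{w\sigma}{d}. \tag{9}
$$

To bound the same increment from above, set

$$
Y:=[n-r],\qquad S:=Y\cup\{n+1\},\qquad T:=T([n]),\qquad B:=T(S).
$$

Using $T$ as a candidate in the minimum defining $G([n+1])$, we obtain

$$
\begin{aligned}
G([n+1])-G([n])&\le H(Z_{n+1}\mid Z_{[n]},W_{Q\setminus T})\\
&\le|T\setminus B|+H(Z_{n+1}\mid Z_Y,W_{Q\setminus B}).
\end{aligned} \tag{10}
$$

The second step reveals $W_{T\setminus B}$, at a cost of at most $|T\setminus B|$, and then drops part of the conditioning.

*The first term of (10).* Condition on the encoders in $Y$. Let $t_j$ and $q_j$ be the conditional probabilities of $j\in T$ and of $j\notin B$.

By (7), $j\in T$ implies $j\in T(Y\cup\{i\})$ for each of the $r$ stations $i\in[n]\setminus Y$. These $r$ events are conditionally independent, so $t_j\le(1-q_j)^r\le e^{-rq_j}$.

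The sets $T$ and $B$ are also conditionally independent. The conditional probability of $j\in T\setminus B$ is therefore $t_jq_j\le\ell(t_j)/r$. Since $\mathbf Et_j\le s_j(n)$, Jensen's inequality gives

$$
\mathbf E|T\setminus B|\le\eta/r. \tag{11}
$$

*The second term of (10).* Let $k:=|S|=n-r+1\le n$. By the chain rule,

$$
\sum_{i\in S}H(Z_i\mid Z_{S\setminus\{i\}},W_{Q\setminus B})\le H(Z_S\mid W_{Q\setminus B})\le H(Z_S\mid W_Q)+|B|.
$$

The set $B$ is a symmetric function of the encoders in $S$, so the $k$ terms on the left have the same expectation. By exchangeability and (1),

$$
\mathbf EH(Z_S\mid W_Q)\le H_n-|Q|+\sigma .
$$

From (8) and $G([k])\le G([n])$ we get $w|T([k])|\le w|U|+rL$, and hence $\mathbf E|B|\le\sigma+rL/w$. The expectation of the second term of (10) is thus at most the last fraction in (5).

Combining this with (9), (10) and (11) completes the proof. ∎

### B. Deterministic Replacement of an Arbitrary Policy

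By a *time-sharing* of deterministic allocations we mean one random vector $(k_j)$, used by the whole network. Its storage is measured in the mean, as under the average capacity constraint of [4].

**Theorem 6.** *For every policy with $L$ blocks there is a time-sharing of deterministic allocations such that $\mathbf E\sum_j1/k_j\le L$ and*

$$
\mathbf P\{k_j>n\}\le5L\,\ell(s_j(n))\qquad\text{for all }j\text{ and all }n\ge0. \tag{12}
$$

*Consequently, for any coverage and popularity distributions, if the policy has miss probability $\varepsilon$, then the time-sharing has miss probability at most $5L\varepsilon\ln(e/\varepsilon)$.*

*Proof.* Let $V$ be uniform on $(0,1)$ and define

$$
k_j:=\min\{n\ge1:\ 5L\,\ell(s_j(n))<V\},\qquad\min\emptyset=\infty .
$$

Since $\ell(s_j(n))$ is non-increasing in $n$, we have $\mathbf P\{k_j\le n\}=(1-5L\,\ell(s_j(n)))^+$. This gives (12).

Lemma 4 with $Q=\{j:5L\,\ell(s_j(n))<1\}$ gives $\sum_j\mathbf P\{k_j\le n\}\le R_n$. Using $1/k=\sum_{n\ge k}1/(n(n+1))$ and (2),

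$$
\mathbf E\sum_j\frac1{k_j}=\sum_{n\ge1}\frac{\sum_j\mathbf P\{k_j\le n\}}{n(n+1)}\le L .
$$

For the last claim, average (12) with the weights $a_jp_n$ and use the concavity of $\ell$. ∎

## IV. Results for the Boolean Model

In this section $N$ is Poisson with mean $\lambda\to\infty$, and $L$ and $J$ may depend on $\lambda$. No time-sharing is used: every cache holds at most $L$ blocks.

### A. Hit Probability under Zipf Popularity

Let

$$
m:=\lceil\lambda L\rceil,\qquad\delta:=\sqrt{\frac{\ln\lambda}{\lambda}} .
$$

A single cache of size $m$, available to every user, has hit probability $A(m)$. We measure the loss with respect to it by the number $\kappa$ defined through

$$
\mathbb P^*=A(m)-\kappa\,\delta\,m\,a_m .
$$

**Theorem 7.** *Assume Zipf popularity with a fixed exponent $\gamma>0$, and $J\ge m$. Let $\beta:=\limsup\ln L/\ln\lambda\in[0,\infty]$.*

*(a) We have*

$$
\liminf\kappa\ge\sqrt{\max\{1/2,\;1-2\beta\}}.
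$$

*(b) If $\gamma<1$, then $\limsup\kappa\le1$, by the block policy with $|C_1|=\dots=|C_L|=\lfloor\lambda-\sqrt{\lambda\ln\lambda}\rfloor$. If $\ln L=o(\lambda)$, a deterministic allocation gives the same bound for every $\gamma>0$.*

*In particular, $\kappa\to1$ whenever $L=\lambda^{o(1)}$. If also $\gamma<1$, then*

$$
\mathbb P^*=A(m)\left(1-(1-\gamma+o(1))\sqrt{\frac{\ln\lambda}{\lambda}}\right). \tag{13}
$$

*Proof of (a).* Fix $z>0$ with $z^2<\max\{1/2,1-2\beta\}$. We show that

$$
A(m)-\mathbb P_{\rm hit}\ge(z-o(1))\,\delta ma_m
$$

uniformly over policies. Since $z<1$, we may assume that $A(m)-\mathbb P_{\rm hit}\le\delta ma_m$.

*Step 1: a good policy is reliable well below the mean coverage.* We have the identity

$$
A(m)-\mathbb P_{\rm hit}=a_m\Bigl(m-\sum_jh_j\Bigr)+\sum_{j\le m}(a_j-a_m)(1-h_j)+\sum_{j>m}(a_m-a_j)h_j . \tag{14}
$$

By Lemma 3, $\sum_jh_j\le\lambda L\le m$, so all three terms are non-negative.

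Let $Q:=\{j:j\le(1-1/\ln\lambda)m\}$. For $j\in Q$ we have $a_j-a_m\ge\gamma a_m/\ln\lambda$. The middle term of (14) therefore gives

$$
\sum_{j\in Q}(1-h_j)\le\frac{\delta m\ln\lambda}{\gamma}=m\lambda^{-1/2+o(1)} .
$$

Take $n:=\lfloor\lambda(1-z\delta)\rfloor$. By Stirling's formula, uniformly for $k=\lambda-x\sqrt\lambda$ with $x=O(\sqrt{\ln\lambda})$,

$$
p_k=(1+o(1))\frac{e^{-x^2/2}}{\sqrt{2\pi\lambda}} .
$$

Summing over $n-\sqrt\lambda<k\le n$ gives $\mathbf P\{N\le n\}\ge\lambda^{-z^2/2-o(1)}$.

Since $s_j$ is non-increasing, $1-h_j\ge s_j(n)\,\mathbf P\{N\le n\}$. For this $n$ and $Q$ we thus obtain

$$
\sigma\le ms,\qquad\eta\le m\,\ell(s),\qquad\text{where }s=\lambda^{-(1-z^2)/2+o(1)} . \tag{15}
$$

The bound on $\eta$ follows from Jensen's inequality and $|Q|\le m$. Also,

$$
H_n-|Q|\le m/\ln\lambda+1=o(m). \tag{16}
$$

*Step 2: further caches bring almost no new information.* Put $d:=\lceil\sqrt\lambda\rceil$ and $n':=n+d$. We claim that

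$$
\Delta_{n'}=o(L). \tag{17}
$$

Suppose first that $z^2<1-2\beta$. Then $L\,\ell(s)\to0$. By Lemma 4, (15) and (16),

$$
n\Delta_n\le H_n-|Q|+5L\eta\le o(m).
$$

Since $m/n\sim L$ and $\Delta_{n'}\le\Delta_n$, this gives (17).

Otherwise $z^2<1/2$, and there is a fixed $b\in(0,1/4)$ such that $s\le\lambda^{-1/4-b}$ for large $\lambda$. Apply Lemma 5 with

$$
w:=\lambda^{-1/4},\qquad r:=\lceil\lambda^{3/4-b/2}\rceil .
$$

Then $n-r+1\sim\lambda$, and (15) gives

$$
\frac{w\sigma}{d}=O(L\lambda^{-b}),\qquad\frac\eta r=O(L\lambda^{-b/2}\ln\lambda),\qquad\frac{rL/w}{n-r+1}=O(L\lambda^{-b/2}).
$$

The rest of the right side of (5) is at most $o(L)$, by (15) and (16). This again gives (17).

*Step 3: the memory of these caches is lost.* By concavity, $H_k\le H_{n'}+(k-n')\Delta_{n'}$ for all $k\ge0$. Lemma 3 now gives

$$
\sum_jh_j\le\sum_kp_kH_k\le n'L+(\lambda-n')\Delta_{n'} .
$$

Since $\lambda-n'=(z-o(1))\delta\lambda$, it follows from (17) that

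$$
m-\sum_jh_j\ge(\lambda-n')(L-\Delta_{n'})=(z-o(1))\,\delta m .
$$

The first term of (14) gives the required bound. Letting $z$ increase to its upper limit proves (a).

*Proof of (b).* We use the Poisson tail bound $\mathbf P\{N\le\lambda(1-x)\}\le e^{-\lambda x^2/2}$, valid for $x\ge0$. Note also that

$$
A(m)-A(m')=(1+o(1))\,\delta ma_m\qquad\text{if }m-m'=(1+o(1))\,\delta m. \tag{18}
$$

Let $\gamma<1$ and $k:=\lfloor\lambda(1-\delta)\rfloor$. Coding the $kL$ most popular contents in $L$ blocks of $k$ contents each gives the hit probability $A(kL)\,\mathbf P\{N\ge k\}$. Here

$$
\mathbf P\{N<k\}\le\lambda^{-1/2}=o(\delta),\qquad A(m)\sim\frac{ma_m}{1-\gamma}.
$$

By (18) with $m'=kL$, the loss is $(1+o(1))\delta ma_m$. Together with (a), the estimate of $A(m)$ also gives (13).

Now let $\gamma>0$ be arbitrary and $\ln L=o(\lambda)$. For $j\le m$ put

$$
x_j:=\sqrt{\frac{2\gamma\ln(m/j)}{\lambda}},\qquad k_j:=\lceil\lambda(1-\delta-x_j)\rceil .
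$$

Then $\max_jx_j\to0$ and $\sum_{j\le m}x_j=O(m/\sqrt\lambda)=o(\delta m)$. The first $m'$ contents therefore need storage at most $(m'+(1+o(1))\delta m)/\lambda$. This is at most $L$ for some $m'$ as in (18), and we store only these contents. Each of them satisfies

$$
a_j\,\mathbf P\{N<k_j\}\le a_j\,\lambda^{-1/2}(j/m)^\gamma=a_m\lambda^{-1/2}.
$$

Their misses thus contribute $o(\delta ma_m)$ in total, and (18) completes the proof. ∎

**Remark 8.** Earlier bounds do not give the order of this loss. Counting memory gives $\mathbb P_{\rm hit}\le\sum_np_nA(\min(nL,J))$. Both this bound and the probabilistic inequality of [8] are compatible with recovering each of the first $\lfloor\lambda L\rfloor$ contents from $n$ caches with probability $\min(1,n/\lambda)$. For $\gamma<1$, such gradual recovery would lose only $O(ma_m/\sqrt\lambda)$. Theorem 7(a) shows that, for large $\lambda$, no policy achieves it, whatever the cache size.

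### B. Miss Probability When the Library Fits in the Network

Suppose now that the mean memory seen by a user exceeds the library size by a fixed factor. The miss probability is then exponentially small, and for fixed $L$ we can find its exact order.

**Proposition 9.** *Fix $0<\rho<1$. Let there be $J=kL$ equally popular contents, where $k$ is an integer with $2\le k\le\rho\lambda$. There is $c_\rho>0$ such that, for all sufficiently large $\lambda$,*

$$
\frac{c_\rho}{L\ln(eL)}\,\mathbf P\{N<k\}\le1-\mathbb P^*\le\mathbf P\{N<k\}.
$$

*Proof.* The block policy with $L$ blocks of $k$ contents each gives the upper bound.

For the lower bound, consider a policy with miss probability $xp_{k-1}$. Since $p_{n-1}/p_n\le\rho$ for $1\le n\le k$, we have $\mathbf P\{N<k\}\le p_{k-1}/(1-\rho)$. It thus suffices to bound $x$ from below, and we may assume $x\le1$.

Put $\theta:=(1+\rho)/2$, $n_1:=\lfloor\theta\lambda\rfloor$ and $\bar s(n):=J^{-1}\sum_js_j(n)$. For $k-1\le n\le n_1$ we have $p_n\ge p_{k-1}\theta^{-(n-k+1)}$. The miss probability is at least $p_n\bar s(n)$, so

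$$
\bar s(n)\le x\theta^{n-k+1}.
$$

Apply Lemma 4 with $Q=[J]$, and use $H_n\le J$ and Jensen's inequality. For $n\ge k-1$ this gives

$$
\Delta_n\le\frac{5LJ}{n}\,\ell(\bar s(n))\le10L^2\,\ell(\bar s(n)).
$$

On the other hand, Lemma 3 gives, for large $\lambda$,

$$
H_{n_1}-H_{k-1}\ge J(1-\bar s(n_1))-(k-1)L\ge L\bigl(1-\lambda\theta^{(\theta-\rho)\lambda}\bigr)\ge L/2 .
$$

Summing the bounds on $\Delta_n$ over $k-1\le n<n_1$, we get

$$
\frac12\le10L\sum_{i\ge0}\ell(x\theta^i)\le C_\rho L\,\ell(x),
$$

where $C_\rho$ depends only on $\rho$. This forces $x\ge c'_\rho/(L\ln(eL))$ for some $c'_\rho>0$. ∎

For comparison, the lower bound obtained by counting memory is $\sum_np_n(1-n/k)^+$. This is at most $p_{k-1}/(k(1-\rho)^2)$, so for fixed $L$ it is too small by a factor of order $k$.

## V. Conclusion

We compared deterministic coded caching with all policies in which stations choose their encoders independently of each other and of the geometry. In every coverage model, a time-sharing of deterministic allocations with mean storage at most $L$ comes within a factor $5L\ln(e/\varepsilon)$ of any achievable miss probability $\varepsilon$. In dense Boolean networks with $L=\lambda^{o(1)}$, at least $\lambda L$ contents and Zipf exponent $0<\gamma<1$, the block coding of [1] is optimal to second order among all these policies.

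Three questions remain open. We do not know whether the factor $L$ in Theorem 6 is necessary. For caches that grow polynomially in $\lambda$ or faster, our bounds on the constant in Theorem 7 do not meet. Finally, the proofs rely on independent encoders and do not cover placements adapted to the positions of the stations.
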